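# Exact tail bounds for heterogeneous Bernoulli trials with prescribed moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a sum of $n$ independent Bernoulli trials, with mean $\mu$ and variance $\sigma^2>0$. Siegel gave a Chernoff-tight estimate for $Pr\{X\ge m\}$ in terms of $n$, $\mu$ and $\sigma$. We find the largest possible value of the probability itself, explicitly, for every integer $m>\mu+\sigma+2$. More generally, suppose the first $r\ge2$ moments are prescribed. We show that two distributions, which do not depend on $m$, give the exact maximum and minimum of the tail, except possibly for at most $2r$ integers $m$ near each zero of a rescaled Hermite polynomial of degree $r$. In particular, one distribution is the worst case for all integers $m>\mu+h_r\sigma+r$, where $h_r$ is the largest Hermite zero. Neither constant in this condition can be lowered. Consequences are given for arbitrarily dependent sets of independent trials.

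AMS classifications: 60E15, 60F10, 26C10.

Key words: Bernoulli trials, Hoeffding bounds, Chernoff bounds, Hermite polynomials, dependent random variables.

## Summary

We address three problems.

1) **Instance**: $X$ counts the successes in $n$ independent trials. The probabilities of success are unknown, but the mean $\mu$ and the variance $\sigma^2>0$ of $X$ are given.

Question: Exactly how large can $Pr\{X\ge m\}$ be?

2) **Instance**: As in 1), with the first $r\ge 2$ moments of $X$ given.

Question: Which trials are the worst, and for which $m$?

3) **Instance**: Several such sums are added together, and nothing is known about the dependence between them.

Question: Can exact tails take the place of Chernoff-Hoeffding estimates in bounding the total?

Our answers are as follows. Thresholds are integers, and $B(n,p)$ denotes a binomial random variable.

1) Let $\kappa=(n-\mu)^2/(n-\mu-\sigma^2)$. If $\kappa$ is an integer, then for $m>\mu+\sigma+2$,
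$$Pr\{X\ge m\}\le Pr\Big\{n-\kappa+B\Big(\kappa,\frac{\sigma^2}{n-\mu}\Big)\ge m\Big\}.$$
For fractional $\kappa$, the worst case is an explicit shifted binomial plus one more trial. In both cases the bound is attained (Corollary 2).

2) Among sums of $n$ trials with the given $r$ moments, let $X^+$ and $X^-$ have the largest and the smallest moment of order $r+1$. Let $H(x)=He_r((x-\mu)/\sigma)$, where $He_r$ is the Hermite polynomial. If $H$ is positive on $[m-r,m+r-1]$, then
$$Pr\{X^-\ge m\}\le Pr\{X\ge m\}\le Pr\{X^+\ge m\}.$$
If $H$ is negative on that interval, both inequalities reverse (Theorem 1).

3) Far enough into the tail, in a sense specified in Theorem 4, the worst case over all probabilities of success and all dependencies occurs when every sum $X_i$ has the distribution of $X_i^+$.

## 1.0 Background

The classical bound for heterogeneous trials uses only the mean.

**Theorem** (Hoeffding, 1956). Let $X$ be a sum of $n$ independent Bernoulli trials with mean $\mu$. For integers $m\ge\mu+1$, $Pr\{X\ge m\}\le Pr\{B(n,\mu/n)\ge m\}$. □

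Gleser [Gl-75] refined this comparison through majorization. Hoeffding's bound is attained, but it is far too large when most trials are nearly deterministic. The variance detects this situation. Throughout, $\sigma^2$ is the variance of $X$, rather than the average variance per trial used in [Si]. Put
$$\nu=n-\mu,\qquad \kappa=\frac{\nu^2}{\nu-\sigma^2}.$$

**Theorem** (Siegel [Si, Theorem 1]). For $\sigma>0$ and $m\ge\mu$,
$$Pr\{X\ge m\}\le\inf_{\lambda\ge0}e^{-\lambda m}\mathrm E[e^{\lambda X}]\le\inf_{\lambda\ge0}e^{\lambda(n-\kappa-m)}\Big(1+\frac{\sigma^2}{\nu}(e^\lambda-1)\Big)^{\kappa}.\quad\square\tag{1}$$

Janson [Ja-16, Lemma 3 and Remark 8] also obtained this estimate, and showed that it implies Bennett's inequality for these sums. It has the usual slack of an exponential moment bound. Feller's expansion [Fe-43] is more precise for moderate deviations, but carries an error term. For wider classes of bounded summands, Bentkus [Be-04] compares tails with binomial tails at the cost of a constant factor. These results do not identify the largest tail for given $n$, $\mu$ and $\sigma$. Surveys of Bernoulli sums can be found in [Pi-97] and [TT-19].

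The closest exact result that we know is the following.

**Theorem** (Mattner [Ma-22]). Fix $n$, the first $r$ moments of $X$, and a function $f$. The extremes of $\mathrm E[f(X)]$ are attained by trials whose probabilities of success take at most $r$ distinct values in $(0,1)$. □

This leaves open the values, their multiplicities, and the numbers of trials fixed at 0 and at 1. All of these might change with the threshold. We determine them for tail probabilities, apart from a bounded number of thresholds.

The main new ingredient is a rule for the signs of the higher differences of the sequence $Pr\{X=j\}$. For first differences it is a form of Darroch's theorem [Da-64] that the mode lies within 1 of the mean.

## 1.1 Definitions and preliminary lemmas

Let $p=(p_1,\ldots,p_n)\in[0,1]^n$ list the probabilities of success, and put $q_i=1-p_i$. We do not distinguish between rearrangements of $p$. The generating polynomial of $X$ is
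$$P(z)=\prod_i(q_i+p_iz)=\sum_k e_k(p)(z-1)^k,$$
where $e_k(p)=\mathrm E\binom Xk$ is the $k$-th elementary symmetric function. For a set $S$ of indices, $P^S$ is the same product with the factors in $S$ left out. The coefficient of $z^j$ in a polynomial $F$ is written $F_j$ or $[z^j]F$, for any integer $j$.

**Definition.** An *$r$-class* is a nonempty set consisting of all $p\in[0,1]^n$ for which $X$ has given first $r$ moments. Equivalently, $e_1,\ldots,e_r$ are given, or the power sums $\sum_ip_i^k$ are given for $k\le r$. An $r$-class is compact. Let $p^+$ and $p^-$ maximize and minimize $e_{r+1}$ on it, and let $X^+$ and $X^-$ be the corresponding sums.

We shall move within a class by changing $r+1$ trials at a time.

**Definition.** Let $y_1\le\cdots\le y_{r+1}$ be the entries of $p$ indexed by a set $S$ of size $r+1$. Put $y_0=0$ and $y_{r+2}=1$. The list is *rising* if $y_l<y_{l+1}$ for all odd $l\in\{0,\ldots,r+1\}$. It is *falling* if this holds for all even $l$ in that range.

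**Lemma 1.**

1) If $S$ indexes a rising list, then for all small $\eta>0$ the class of $p$ contains a vector with generating polynomial $P+\eta(z-1)^{r+1}P^S$. For a falling list, the same holds for all small $\eta<0$. This move changes $e_{r+1}$ by $\eta$, and changes $Pr\{X\ge m\}$ by
$$\eta\,[z^{m-1}](z-1)^rP^S.\tag{2}$$

2) Let $a,b\in(0,1)$ be values that occur in $p$. If $p$ has a rising list, then it has one in which both values occur. The same is true of falling lists.

*Proof:* See Appendix 1. ∎

**Lemma 2.** Every member of an $r$-class other than $p^+$ has a rising list, and every member other than $p^-$ has a falling list. Hence $p^+$ and $p^-$ are unique.

In increasing order, $p^+$ consists of $r$ consecutive blocks, followed by a run of ones if $r$ is even. Any of these may be empty. The odd numbered blocks are constant, and the even numbered blocks have at most one entry.

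*Proof:* See Appendix 2. ∎

These two lemmas adapt known ideas to the cube. Perturbing the constant term of a real-rooted polynomial is the device used in [KKR-11]. Unique extremizers with alternating multiplicities are familiar from work on power sums and Vandermonde varieties [Ur-59], [Ar-86], [Ko-89]. The sign change argument in Appendix 2 is standard for Tchebycheff systems [KS-66].

The Hermite polynomials are defined by
$$He_0=1,\qquad He_1(x)=x,\qquad He_{k+1}(x)=xHe_k(x)-kHe_{k-1}(x).$$
The zeros of $He_r$ are real, simple and symmetric about 0. The largest is denoted by $h_r$. Thus $h_2=1$, $h_3=\sqrt3$, and in general $h_r<2\sqrt r$. We use three classical facts.

**Lemma A** (Newton, Descartes, Sturm).

1) If a real polynomial $F$ has only real zeros, then $F_j^2\ge F_{j-1}F_{j+1}$ for all $j$.

2) For such an $F$, the number of sign changes in the coefficients equals the number of positive zeros, counted with multiplicity.

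3) If $He_0(x),\ldots,He_r(x)$ are all nonzero, then the number of sign changes in this sequence equals the number of zeros of $He_r$ that exceed $x$. □

Section 2 states the tail bounds. Section 3 proves the sign rule, deduces the bounds, and shows that their range is sharp. Section 4 treats dependent sets of trials, and Section 5 gives examples.

## 2. Exact bounds for heterogeneous trials

For $r\ge2$, all members of an $r$-class have the same $\mu$ and $\sigma$. When $\sigma>0$, put
$$H(x)=He_r\Big(\frac{x-\mu}{\sigma}\Big).$$

**Theorem 1.** Let $X$ be a sum of $n$ independent Bernoulli trials with $\sigma>0$. Let $r\ge2$, and let $X^+$ and $X^-$ be the extremal sums of its $r$-class. Suppose $m$ is an integer such that $H$ has no zero in $[m-r,\,m+r-1]$. If $H(m)>0$, then
$$Pr\{X^-\ge m\}\le Pr\{X\ge m\}\le Pr\{X^+\ge m\}.$$
If $H(m)<0$, both inequalities are reversed.

*Proof:* See Section 3.1. ∎

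Since $X^+$ and $X^-$ belong to the class, these bounds are the best possible in terms of $n$ and the first $r$ moments.

**Corollary 1.** Let $\sigma>0$ and $r\ge2$. For every integer $m>\mu+h_r\sigma+r$,
$$Pr\{X\ge m\}\le Pr\{X^+\ge m\}.\tag{3}$$
In addition, $\mathrm E[e^{\lambda X}]\le\mathrm E[e^{\lambda X^+}]$ for all $\lambda\ge0$.

*Proof:* The polynomial $H$ is positive to the right of $\mu+h_r\sigma$, which gives (3). For $\lambda>0$, the move along a rising list strictly increases $P(e^\lambda)$. By Lemma 2, the maximum of $P(e^\lambda)$ can therefore occur only at $p^+$. ∎

For $r=2$ the worst case has a closed form.

**Corollary 2.** Let $\sigma>0$ and $K=\lceil\kappa\rceil$, and put
$$\delta=\sqrt{\frac{K-\kappa}{\kappa(K-1)}},\qquad \alpha=\frac\nu K(1+\delta),\qquad\gamma=\frac\nu K\big(1-(K-1)\delta\big),$$
with $\delta=0$ if $K=1$. Then for $r=2$,
$$X^+=n-K+B(K-1,1-\alpha)+B(1,1-\gamma)$$
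in distribution, with independent summands. Likewise $X^-=B(K'-1,\alpha')+B(1,\gamma')$, where the primed quantities are computed with $\mu$ in place of $\nu$ throughout. Given $n$, $\mu$ and $\sigma$, the maximum of $Pr\{X\ge m\}$ at an integer $m$ is
$$\begin{cases}Pr\{X^+\ge m\},&\text{if } m>\mu+\sigma+2\ \text{ or }\ m<\mu-\sigma-1;\\ Pr\{X^-\ge m\},&\text{if } \mu-\sigma+2<m<\mu+\sigma-1.\end{cases}$$

*Proof:* Suppose $p^+$ has $K$ entries below 1. By Lemma 2, their failure probabilities are $K-1$ copies of some $\alpha$ and one copy of some $\gamma$, where $0<\gamma\le\alpha$. These numbers have sum $\nu$, and their squares have sum $\nu-\sigma^2=\nu^2/\kappa$.

The Cauchy-Schwarz inequality gives $\kappa\le K$. The sum of squares is at most $\alpha\nu$, so $\kappa\ge\nu/\alpha>K-1$. Hence $K=\lceil\kappa\rceil$, and solving the two equations gives $\alpha$ and $\gamma$.

Exchanging success with failure negates the third central moment, which gives the formula for $X^-$. The last assertion is Theorem 1, since the zeros of $H$ are $\mu\pm\sigma$. ∎

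When $\kappa$ is an integer, $X^+=n-\kappa+B(\kappa,\sigma^2/\nu)$. The right side of (1) is the Chernoff-Hoeffding estimate for precisely this variable. So for $m>\mu+\sigma+2$, that estimate may be replaced by the true probability.

For every $\kappa$ and every $r\ge2$, inequality (1) applies to $X^+$ itself. Hence (3) is never weaker than (1), and neither is the Chernoff-Hoeffding estimate for $X^+$, which by Corollary 1 is valid at all thresholds.

Corollary 2 omits at most eight integers $m$. We give no closed form for these, although Mattner's theorem reduces each of them to a comparison of $O(n^3)$ candidates.

## 3.0 The signs of the higher differences

By (2), the effect of a move depends on the sign of one coefficient. We find this sign by counting the sign changes to its right. In this subsection $r\ge1$ and $\sigma>0$.

Let $V(F,j)$ be the number of sign changes in $F_j,F_{j+1},\ldots$, and let $V'(F,j)$ be the number in $\ldots,F_{j-1},F_j$. Zero terms are ignored. Call $F$ *regular* if it has only real zeros, its leading coefficient is positive, and no zero coefficient lies between two nonzero ones. For regular $F$:

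- a nonzero coefficient $F_j$ has sign $(-1)^{V(F,j)}$;
- $V(F,j)+V'(F,j)$ is the number of positive zeros of $F$, by Lemma A.2.

**Lemma 3.**

1) If $0\le t\le1$, and both $F$ and $G=(1-t+tz)F$ are regular, then $V(G,j+1)\le V(F,j)\le V(G,j)$.

2) For every real polynomial $F$, $V(F,j)\le V(F,j-1)\le V((z-1)F,j)$.

*Proof:* See Appendix 3. ∎

Call $p$ *generic* if $(z-1)^kP^S$ is regular and $He_k((j-\mu)/\sigma)\ne0$, for all $0\le k\le r$, all sets $S$ and all integers $j$. Appendix 3 also shows that every $p$ is a limit of generic vectors that keep its zeros, its ones, and all equalities among its entries.

Let $Z(x)$ be the number of zeros of $H$ that exceed $x$. The next lemma is the central step.

**Lemma 4.** Let $p$ be generic and let $j$ be an integer. There are indices $i$ and $i'$, with $p_i,p_{i'}\in(0,1)$, such that
$$V\big((z-1)^rP^{\{i\}},j\big)\ge Z(j),\qquad V\big((z-1)^rP^{\{i'\}},j\big)\le Z(j-r+1).$$

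*Proof:* Trials fixed at 0 may be deleted. So may trials fixed at 1, if $j$ and $\mu$ are shifted accordingly. Thus we assume that every $p_i$ lies in $(0,1)$.

We begin with the first inequality. For $j\le0$ its left side is $r$, so let $j\ge1$. The plan is to compare two recurrences.

*The Hermite recurrence.* Put $d=j-\mu$, and for $0\le k<r$ let
$$\beta_k=\frac{He_{k+1}(d/\sigma)}{\sigma He_k(d/\sigma)}.$$
Then
$$\sigma^2\beta_0=d,\qquad \sigma^2\beta_{k+1}=d-\frac{k+1}{\beta_k}.\tag{4}$$
Let $M_k$ count the negative terms among $\beta_0,\ldots,\beta_{k-1}$. By Lemma A.3, $M_r=Z(j)$.

*The recurrence for the trials.* Put
$$u_k=[z^j](z-1)^kP,\qquad w_{k,i}=[z^j](z-1)^{k+1}P^{\{i\}},\qquad V_k=V((z-1)^kP,j).$$
Let $k_0=\max(0,j-n)$. Then $u_k=0$ for $k<k_0$, and $u_k\ne0$ for $k_0\le k\le r$. For $k_0\le k<r$, define
$$R_k=\frac{u_{k+1}}{u_k},\qquad c_k=\sum_i\frac{p_iq_i}{\sigma^2}\cdot\frac{w_{k,i}}{u_k}.$$
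Thus $c_k$ is a weighted average of the ratios $w_{k,i}/u_k$.

Differentiating the product $P$ gives
$$zP'=\mu P+(z-1)\sum_ip_iq_iP^{\{i\}},$$
which is the discrete zero bias identity (cf. [GX-06]). For $F=(z-1)^kP$ it follows that
$$zF'=(\mu+k)F+k(z-1)^{k-1}P+(z-1)^{k+1}\sum_ip_iq_iP^{\{i\}}.$$
Comparing coefficients of $z^j$, we obtain
$$\sigma^2c_{k_0}=d-k_0,\qquad\sigma^2c_{k+1}=d-(k+1)\Big(1+\frac1{R_k}\Big).\tag{5}$$

*The link between them.* We claim that
$$c_k\le\beta<1\quad\text{implies}\quad R_k\le\frac{\beta}{1-\beta}.\tag{6}$$
Choose $i$ such that $c=w_{k,i}/u_k$ is at most $\beta$. Let $A=(z-1)^kP^{\{i\}}$, so that $F=(q_i+p_iz)A$. We have
$$w_{k,i}=A_{j-1}-A_j,\qquad u_k=F_j,\qquad u_{k+1}=F_{j-1}-F_j,\qquad u_k-p_iw_{k,i}=A_j.$$
By Lemma A.1,
$$w_{k,i}u_k-u_{k+1}(u_k-p_iw_{k,i})=A_{j-1}F_j-A_jF_{j-1}=p_i(A_{j-1}^2-A_{j-2}A_j)\ge0.$$
Division by $u_k^2$ gives $R_k(1-p_ic)\le c$. Since $c<1$, both $1-p_ic$ and $1-c$ are positive, and
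$$R_k\le\frac c{1-p_ic}=\frac c{1-c}-\frac{q_ic^2}{(1-c)(1-p_ic)}\le\frac\beta{1-\beta}.$$
This proves (6).

*The comparison.* Suppose first that $k_0>0$. Then $d-k_0=n-\mu\ge\sigma^2$, and induction in (4) shows that
$$\beta_k\ge(d-k)/\sigma^2\ge1\qquad\text{for } k\le\min(k_0,r-1).\tag{7}$$
If $k_0\ge r$, this gives $Z(j)=M_r=0$, and there is nothing to prove. So let $0\le k_0<r$. We show, for $k_0\le k<r$, that
$$V_k\ge M_k,\quad\text{and if } V_k=M_k \text{ then } c_k\le\beta_k.\tag{8}$$

For $k=k_0$ we have $M_k=0$ and $c_k\le\beta_k$. This follows from (4) and (5) if $k_0=0$, and from (5) and (7) otherwise.

Now assume (8) for some $k<r-1$. Lemma 3.2 gives $V_{k+1}\ge V_k$. If $R_k<0$, these two counts have different parities, so $V_{k+1}\ge V_k+1$. By (4) and (5), the inequality $c_{k+1}\le\beta_{k+1}$ is equivalent to
$$1+1/R_k\ge1/\beta_k.\tag{9}$$
There are three cases.

- *$V_k>M_k$.* Then $V_{k+1}\ge M_{k+1}$. Equality forces $R_k>0>\beta_k$, and then (9) holds.
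- *$V_k=M_k$ and $\beta_k\ge1$.* If $R_k<0$, then $V_{k+1}>M_{k+1}$. If $R_k>0$, then $V_{k+1}\ge M_{k+1}$, and (9) holds because $1/\beta_k\le1$.
- *$V_k=M_k$ and $\beta_k<1$.* Here (6) gives $R_k\le\beta_k/(1-\beta_k)$. If $R_k<0<\beta_k$, then $V_{k+1}>M_{k+1}$. Otherwise $R_k$ and $\beta_k$ have the same sign. Then $V_{k+1}\ge M_{k+1}$, and taking reciprocals gives (9).

This establishes (8).

*The last step.* By Lemma 3, for every $i$,
$$V_{r-1}\le V\big((z-1)^{r-1}P^{\{i\}},j-1\big)\le V\big((z-1)^rP^{\{i\}},j\big).$$
We are done if $V_{r-1}\ge M_r$. If not, (8) forces $V_{r-1}=M_{r-1}=M_r-1$ and $c_{r-1}\le\beta_{r-1}<0$. Then some $w_{r-1,i}$ has the sign opposite to that of $u_{r-1}$. For this $i$, the two ends of the last display have different parities. The right end is therefore at least $M_r=Z(j)$.

*The second inequality.* Apply the first inequality to the generic vector $(q_1,\ldots,q_n)$, at the index $n+r-1-j$. This substitution reverses the coefficients of each $G=(z-1)^rP^{\{i\}}$, up to a common sign. The left side becomes $V'(G,j)=r-V(G,j)$. By the symmetry of the Hermite zeros, the right side becomes $r-Z(j-r+1)$. ∎

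A first consequence extends Darroch's rule to every order. It says that an $r$-th difference of the probabilities agrees in sign with the $r$-th derivative of the matching normal density, provided that derivative does not vanish over the span of the difference.

**Theorem 2.** Let $r\ge1$ and $\sigma>0$. If $j$ is an integer and $H$ has no zero in $[j-r,j]$, then
$$H(j)\sum_{l=0}^r(-1)^{r-l}\binom rl Pr\{X=j-l\}\ge0.$$

*Proof:* The hypothesis survives small changes in $p$, so by continuity we may assume that $p$ is generic. The sum is $G_j$, where $G=(z-1)^rP$. Lemma 3.1 and Lemma 4, the latter used at $j$ and at $j-1$, give $Z(j)\le V(G,j)\le Z(j-r)$. The two ends are equal, and $(-1)^{Z(j)}$ is the sign of $H(j)$. ∎

## 3.1 From signs to tails

**Lemma 5.** Suppose $\sigma>0$ and $H$ has no zero in $[m-r,m+r-1]$. Then there are values $a,b\in(0,1)$ occurring in $p$, possibly equal, such that
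$$H(m)\,[z^{m-1}](z-1)^rP^S\ge0$$
whenever $|S|=r+1$ and both values occur among the entries indexed by $S$.

*Proof:* First let $p$ be generic. Take $i$ from Lemma 4 at $j=m+r-1$, and take $i'$ from Lemma 4 at $j=m-1$. Put $a=p_i$ and $b=p_{i'}$. Each of $P^{\{i\}}$ and $P^{\{i'\}}$ equals $P^S$ times $r$ Bernoulli factors. Repeated use of Lemma 3.1 gives
$$\begin{aligned}Z(m+r-1)&\le V\big((z-1)^rP^{\{i\}},m+r-1\big)\le V\big((z-1)^rP^S,m-1\big)\\&\le V\big((z-1)^rP^{\{i'\}},m-1\big)\le Z(m-r).\end{aligned}$$
Both ends equal $Z(m)$. So the coefficient is zero or has the sign of $H(m)$.

For general $p$, approximate by generic vectors that keep its zeros, ones and equalities. Pass to a subsequence on which $i$ and $i'$ are constant, and take the limit. ∎

*Proof of Theorem 1:* Consider the continuous function $T(p)=H(m)Pr\{X\ge m\}$ on the class. Among its maximizers, choose one with the largest $e_{r+1}$.

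Suppose this vector is not $p^+$. By Lemma 2 it has a rising list. By Lemma 1.2, the list may be taken to contain the values $a$ and $b$ of Lemma 5. The move along this list increases $e_{r+1}$, and by (2) it does not decrease $T$. This contradicts our choice, so $p^+$ maximizes $T$.

Similarly, among the minimizers of $T$ choose one with the smallest $e_{r+1}$. Unless it is $p^-$, a suitable falling list lowers $e_{r+1}$ without increasing $T$. So $p^-$ minimizes $T$. ∎

## 3.2 Sharpness of the range

Setting $r=1$ and $h_1=0$ in the condition $m>\mu+h_r\sigma+r$ gives Hoeffding's range, apart from its endpoint. For larger $r$, both constants are optimal.

**Theorem 3.** Let $r\ge2$. Suppose (3) holds for all $n$, all sums $X$ with $\sigma>0$, and all integers $m>\mu+h\sigma+c$. Then $c\ge r$ and $h\ge h_r$.

*Proof:* Suppose $c<r$. Take $n=r+1$ and $m=r$, with distinct positive $p_i$ so small that $m>\mu+h\sigma+c$. Here $Pr\{X\ge r\}=e_r-re_{r+1}$. The whole vector is a rising list, so $e_{r+1}(p)<e_{r+1}(p^+)$, and (3) fails.

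Suppose $h<h_r$. Choose $h'>h$ strictly between the two largest zeros of $He_r$. Take a generic $p$ with distinct entries in $(0,1)$, and let $m=\lceil\mu+h'\sigma\rceil$. If $\sigma$ is large enough, then $m>\mu+h\sigma+c$ and $H$ is negative on $[m-r,m+r-1]$. Also $1\le m\le n$, because $\mu$ and $n-\mu$ are both at least $\sigma^2$.

Take $S$ as in Lemma 5. The coefficient in that lemma is nonzero by regularity, and so it is negative. The list indexed by $S$ is falling. The corresponding move gives a sum $X'$ in the same class with
$$Pr\{X'\ge m\}>Pr\{X\ge m\}\ge Pr\{X^+\ge m\},$$
where the last inequality is Theorem 1. Thus (3) fails for $X'$. ∎

## 4. Dependent sets of trials

Siegel [Si, Theorem 3] showed that if the Chernoff-Hoeffding estimates for $Pr\{X_i\ge m_i\}$ all equal $C$, then $Pr\{\sum X_i\ge\sum m_i\}\le C$ under any dependence. For sets of Bernoulli trials, Corollary 1 lets us work with exact tails instead.

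The transfer uses known methods. Part 1 below is a quantile coupling. Part 2 combines the subadditivity of expected shortfall (cf. [LT-26]) with a log-concavity argument of the kind used in [Be-04].

**Theorem 4.** Let $X=X_1+\cdots+X_k$, where the $X_i$ may be arbitrarily dependent. Suppose $X_i$ is a sum of $n_i$ independent Bernoulli trials, with mean $\mu_i$ and variance $\sigma_i^2>0$. Fix $r\ge2$, let $X_i^+$ be the upper extremal sum in the $r$-class of $X_i$, and put $l_i=\lfloor\mu_i+h_r\sigma_i+r\rfloor$.

1) Let $W(m)$ be the maximum of $Pr\{\sum_iY_i\ge m\}$ over all joint distributions in which each $Y_i$ is distributed as $X_i^+$. If $W(m)<\min_iPr\{X_i^+\ge l_i\}$, then
$$Pr\{X\ge m\}\le W(m),$$
and this bound is attained with the given $n_i$ and moments.

2) If $m_i>l_i$ are integers and $Pr\{X_i^+\ge m_i\}\le C$ for all $i$, then
$$Pr\{X\ge m_1+\cdots+m_k\}\le eC.$$

*Proof:* 1) Suppose the bound fails. After enlarging the probability space, choose an event $A\subset\{X\ge m\}$ with
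$$W(m)<Pr\{A\}\le\min_iPr\{X_i^+\ge l_i\}.$$
Then $Pr\{A\text{ and }X_i\ge j\}\le Pr\{X_i^+\ge j\}$ for every integer $j$. For $j>l_i$ this is (3), and for $j\le l_i$ it follows from the choice of $A$.

Construct a uniform variable $U_i$ on $(0,1)$ by ranking the outcomes in $A$ first, in order of decreasing $X_i$, with ties broken at random. Let $Y_i=\max\{j:Pr\{X_i^+\ge j\}\ge U_i\}$. Then $Y_i$ is distributed as $X_i^+$, and $Y_i\ge X_i$ on $A$. Hence $Pr\{\sum Y_i\ge m\}\ge Pr\{A\}>W(m)$, a contradiction.

To attain the bound, take an optimal joint distribution of the $Y_i$, and sample each set of trials conditionally on its sum.

2) We may assume $C>0$. The probabilities $Pr\{X_i=j\}$ are log-concave in $j$, and hence so are the tails $T_i(j)=Pr\{X_i\ge j\}$. By (3), $T_i(m_i)\le C$. So there is a $\theta_i>0$ such that
$$T_i(j)\le Ce^{-(j-m_i)/\theta_i}\quad\text{for all integers } j.$$
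Indeed, if $T_i(m_i)=0$, any small $\theta_i$ will do. Otherwise use the secant of $\log T_i$ through $m_i-1$ and $m_i$, whose slope is negative because $m_i>\mu_i$.

It follows that $Pr\{X_i>x\}\le Ce^{-(x-m_i)/\theta_i}$ for all real $x$. Integration gives $\mathrm E[(X_i-m_i+\theta_i)_+]\le eC\theta_i$. On the event $X\ge\sum m_i$ we have $\sum_i(X_i-m_i+\theta_i)_+\ge\sum_i\theta_i$. Markov's inequality completes the proof. ∎

Part 2 improves on the Chernoff-Hoeffding bound whenever the estimates for the individual sets overshoot the tails of the $X_i^+$ by more than a factor of $e$.

## 5. Applications

**The size of the gain.** Let $n=100$, $\mu=60$ and $\sigma^2=8$. Then $\kappa=50$ and $X^+=50+B(50,\frac15)$. The bounds for $Pr\{X\ge70\}$, rounded, are as follows.

| Bound | Value |
|---|---|
| Hoeffding's exact bound from the mean | $0.0248$ |
| The Siegel-Janson estimate (1) | $0.00534$ |
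| Corollary 2, which is attained | $0.00093$ |

For $k$ arbitrarily dependent sets with these parameters, Theorem 4 gives $Pr\{X\ge70k\}<0.0026$. Siegel's two theorems together give about $0.0053$.

The gain is unbounded in general. Let $\kappa\to\infty$ through integers, with $\sigma^2/\nu=\rho$ fixed in $(0,1)$ and $(m-\mu)/\kappa$ tending to a point of $(0,1-\rho)$. The binomial tail is then comparable to its first term. By Stirling's formula, (1) exceeds the exact bound by a factor of order $\sqrt\kappa$.

**Vacant slots in a hash table.** Hash $t\ge2$ keys independently and uniformly into $n\ge2$ slots, and let $X$ count the slots that receive no key. The vacancy indicators are dependent. However, the generating polynomial of $X$ has only real zeros [VM-82], so $X$ is distributed as a sum of $n$ independent trials. Janson [Ja-16] used this fact to obtain variance-based exponential bounds.

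The probabilities of these trials are not explicit, but the moments are, since
$$e_k=\binom nk\Big(1-\frac kn\Big)^t.$$
Theorem 1 therefore applies with any number $r\ge2$ of these moments.

## 6. Conclusions

Given $n$, the mean and a positive variance, the largest tail of a Bernoulli sum is now explicit at all but at most eight integer thresholds. With $r\ge2$ moments, it is the tail of $X^+$ or of $X^-$ at all but at most $2r^2$ thresholds, and the sign of a Hermite polynomial decides which. A closed form at the remaining thresholds is left open.

## Appendix 1. Moves within a class

*Proof of Lemma 1:* 1) Let $Q(x)=\prod_{l=1}^{r+1}(y_l-x)$, and let $t_l=(y_l+y_{l+1})/2$ for $0\le l\le r+1$. Then $(-1)^lQ(t_l)\ge0$, with strict inequality if $y_l<y_{l+1}$. So for a rising list and small $\eta>0$, the polynomial $Q+\eta$ strictly alternates in sign at $t_0,\ldots,t_{r+1}$. The same is true for a falling list and small $\eta<0$.

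Hence $Q+\eta$ has $r+1$ zeros in $(0,1)$. Use them in place of the $y_l$. The first $r$ elementary symmetric functions of the list are unchanged, and the last one changes by $\eta$. Thus $P$ changes by $\eta(z-1)^{r+1}P^S$. Since $P^S(1)=1$, the new vector lies in the same class, and $e_{r+1}(p)$ changes by $\eta$.

Formula (2) follows from the telescoping sum $\sum_{j\ge m}[z^j](z-1)G=G_{m-1}$.

2) Suppose a value in $(0,1)$ occurs in $p$ but not in the list. It may replace the nearest list entry below it, or the nearest one above it, whenever that entry exists. The list stays sorted, and both inequalities next to the new entry are strict. So the list stays rising, or falling.

Let $a\le b$. Insert $a$ in this way if it is missing. If $b$ is then missing and some entry exceeds $b$, replace the first such entry by $b$. If $b$ is missing and no entry exceeds it, replace the last entry by $b$. Should this remove the only copy of $a$, put $a$ in place of the next to last entry. ∎

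## Appendix 2. The extremal trials

*Proof of Lemma 2:* Let $p$ and $p'$ be distinct members of the class, both sorted in increasing order. The step function
$$D(t)=\#\{i:p_i'>t\}-\#\{i:p_i>t\}$$
is not identically zero on $(0,1)$. For $1\le k\le r$,
$$\int_0^1kt^{k-1}D(t)\,dt=\sum_i(p_i')^k-\sum_ip_i^k=0.$$
So $D$ changes sign at least $r$ times. Otherwise a polynomial of degree below $r$ would match its signs and have a positive integral against it.

After exchanging $p$ and $p'$ if necessary, there are points $0<t_1<\cdots<t_{r+1}<1$ at which $D$ has signs $+,-,+,\ldots$. Choose indices $i_l$ such that
$$p_{i_l}\le t_l<p'_{i_l}\quad(l\text{ odd}),\qquad p'_{i_l}\le t_l<p_{i_l}\quad(l\text{ even}).$$
For odd $l\le r$ this gives $p_{i_l}<p_{i_{l+1}}$, and for even $l\le r$ it gives $p'_{i_l}<p'_{i_{l+1}}$. In particular the indices increase. Moreover $p'_{i_1}>0$. Finally, $p_{i_{r+1}}<1$ if $r+1$ is odd, and $p'_{i_{r+1}}<1$ if $r+1$ is even. So these indices select a rising list from $p$ and a falling list from $p'$.

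Thus, of any two distinct members, one has a rising list and the other has a falling list. By Lemma 1.1, $p^+$ has no rising list and $p^-$ has no falling list. This proves the first assertion and the uniqueness.

For the shape of $p^+$, form the blocks greedily from the left. An odd numbered block takes all remaining copies of the smallest remaining value. An even numbered block takes the next single entry. Suppose entries remain after $r$ blocks. Then the first entry of each block, together with the first remaining entry, forms a rising list, unless $r$ is even and that remaining entry is 1. Since $p^+$ has no rising list, it has the stated shape. ∎

## Appendix 3. Sign changes and generic vectors

*Proof of Lemma 3:* 1) The coefficient $G_l=(1-t)F_l+tF_{l-1}$ is the value at $l-t$ of the piecewise linear interpolant of the sequence $(F_l)$. Interpolation and sampling create no sign changes. So
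$$V(G,j+1)\le V(F,j),\qquad V'(G,j)\le V'(F,j).$$
The polynomials $F$ and $G$ have the same positive zeros. The second inequality is therefore equivalent to $V(G,j)\ge V(F,j)$.

2) The first inequality is immediate. For the second, let $G=(z-1)F$, and suppose the coefficients of $F$ alternate in sign at indices $j-1\le l_0<\cdots<l_s$. Then the numbers
$$F_{l_0}-F_{l_1},\ \ldots,\ F_{l_{s-1}}-F_{l_s},\ F_{l_s}$$
also alternate in sign. They are sums of the $G_l$ over successive disjoint ranges of indices $l\ge j$. Hence $V(G,j)\ge s$. ∎

*Approximation by generic vectors.* Keep the zeros and ones of $p$, and treat its distinct values in $(0,1)$ as variables with fixed multiplicities. There is at least one variable, since $\sigma>0$.

Apart from a power of $z$, the polynomial $(z-1)^kP^S$ is $(z-1)^k$ times some number $N$ of nondegenerate Bernoulli factors. If all the variables equal $y$, the coefficient of $z^j$ in this product is
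$$\sum_{l=0}^N\binom Nl y^l(1-y)^{N-l}\,[z^{j-l}](z-1)^k.$$
For $0\le j\le N+k$, this is not identically zero, because the polynomials $y^l(1-y)^{N-l}$ are linearly independent.

Next, if $He_k((j-\mu)/\sigma)=0$, then $(j-\mu)^2-h^2\sigma^2=0$ for some zero $h$ of $He_k$. This too is a nontrivial polynomial equation, since the square of each variable has a positive coefficient.

The nongeneric choices of the variables therefore lie in a countable union of null sets, and the generic choices are dense. ∎
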